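# The Best Error Exponent Compatible with Optimal Delay in Composite Controlled Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential testing of composite hypotheses is studied with finitely many controls, each yielding observations from a single-parameter exponential family. Known policies keep the error probability below $\alpha$ and have asymptotically minimal expected delay at every parameter. We determine the best error exponent that such a policy can have at a given parameter, and the best exponent when all delays may grow by a factor $1+\epsilon$. If the optimal sampling proportions are unique, one delay-optimal policy attains the best exponent at all parameters. Otherwise no such policy need exist.

For selecting the best $k$ of $K\ge3$ unit-variance Gaussian arms with distinct means, the best exponent is $1$ at optimal delay and $1+(c+o(1))\epsilon^{1/3}$ as $\epsilon\to0$, with $c$ explicit. For $k=1$ and equal inferior means, it is exactly $\sqrt{K-1}$ at optimal delay, whereas track-and-stop has exponent at most $1$. For anomaly detection among $K\ge3$ Bernoulli or Poisson streams, we locate the anomaly strength at which the best exponent begins to exceed $1$.

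## I. Introduction

In controlled sensing, an observer decides which sensor to read next, when to stop, and which hypothesis to declare. When the hypotheses are composite, both the expected delay and the error probability are functions of an unknown parameter. The usual formulation minimizes the delay at every parameter, but asks only that the error probability stay below a single number $\alpha$.

Deshmukh, Bhashyam and Veeravalli [1] solved this problem to first order for exponential families, with best-$k$ arm identification and anomaly detection as applications. Their delay cannot be improved to first order. This does not settle whether their error guarantee can be improved. A policy with the same first-order delay might err with probability $\alpha^2$ or $\alpha^{10}$ at the true parameter.

We determine how far such an improvement can go. We prove a lower bound on the error probability of every delay-optimal policy at every parameter, and we construct policies that meet it. We then evaluate the bound in the two applications of [1], which behave quite differently.

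### A. Related Work

The sequential design of experiments goes back to Chernoff [2]. Kiefer and Sacks [3] treated general composite problems, and Nitinawarat et al. [4] treated finitely many simple hypotheses under risk constraints. Garivier and Kaufmann [5] introduced track-and-stop, on which [1] is built. Degenne and Koolen [6] showed that optimal delay does not require unique sampling proportions. Further extensions appear in [7]–[9], and anomaly detection with unknown parameters is treated in [10], [11]. The delay results for composite hypotheses in [1], [5]–[11] use error levels that are constant within each hypothesis.

Error exponents that vary with the parameter have been studied without control. The closest work we know is by Berk [12], who computed logarithmic error probabilities of sequential tests based on a random walk, and by Berk and Brown [13] on sequential Bahadur efficiency. The idea of prescribing a parameter-dependent exponent appears in Levitan and Merhav [14] for fixed sample sizes and in Li and Wang [15] for sequential classification. Pan et al. [16] studied exponents of sequential composite tests under probabilistic constraints on the delay.

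With control and a fixed budget, Komiyama et al. [17] bounded error exponents through allocations that depend on the empirical distribution. Our formula has a similar form. Degenne [18] showed that several fixed-budget problems have no uniformly best algorithm.

Our converse uses the change-of-measure inequality of [19]. Our policy follows the explore, verify and restart pattern of Yamamoto and Itoh [20] and Karnin [21]. To our knowledge, the characterization for controlled sensing and its evaluations in Theorems 3–6 are new.

### B. Paper Outline

Section II sets up the model, and Section III proves the lower bound. Section IV states the results and applications. Section V describes the policy, and Section VI gives two examples. The remaining proofs are in Appendices A, B and C.

## II. Problem Model

### A. Single-parameter exponential families

There are $K$ controls. Under the parameter $\theta\in\Omega=\Psi_1\times\dots\times\Psi_K$, control $u$ produces an observation with density
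$$h_u(y)\exp\{\theta_uS_u(y)-A_u(\theta_u)\},$$
independently of the past. Each $\Psi_u$ is an open interval on which $A_u$ is finite and $\ddot A_u>0$. The statistic $S_u$ has mean $\dot A_u(\theta_u)$, and the Kullback–Leibler divergence is
$$D_u(\lambda\|\theta)=A_u(\theta_u)-A_u(\lambda_u)-\dot A_u(\lambda_u)(\theta_u-\lambda_u).$$
For $w\in[0,\infty)^K$, write
$$|w|=\sum_uw_u,\qquad D_w(\lambda\|\theta)=\sum_uw_uD_u(\lambda\|\theta).$$
When all controls share one family, $D(\cdot\|\cdot)$ denotes its divergence. "Gaussian" always means unit variance, with the mean ranging over $\mathbb R$.

### B. Problem setup

The hypotheses are disjoint nonempty sets $\Theta_1,\dots,\Theta_M\subset\Omega$, where $M\ge2$. Their union is $\Theta$. For $\theta\in\Theta_m$, put $g(\theta)=m$ and $\mathrm{Alt}(\theta)=\Theta\setminus\Theta_m$. We assume that each $\theta\in\Theta$ is at positive distance from $\mathrm{Alt}(\theta)$. This follows from the assumptions of [1], whose convexity conditions we do not need.

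A *policy* specifies, for each $\alpha\in(0,1)$, a control law, a stopping time $\tau$ and a decision $\hat m$. Let
$$L=|\log\alpha|,\qquad P_e(\theta)=\mathbb P_\theta[\hat m\ne g(\theta)],$$
and let $N_u(n)$ count the uses of control $u$ up to time $n$. The policy is *correct* if, for all $\alpha$ and all $\theta\in\Theta$, it stops almost surely and $P_e(\theta)\le\alpha$. Its *error exponent* at $\theta$ is
$$\xi(\theta)=\liminf_{\alpha\to0}\frac{|\log P_e(\theta)|}{L}.$$

For $\lambda\in\Theta$, define
$$\mathcal W(\lambda)=\{w\ge0: D_w(\lambda\|\theta)\ge1\ \text{ for all }\theta\in\mathrm{Alt}(\lambda)\},\qquad T^*(\lambda)=\min_{w\in\mathcal W(\lambda)}|w|.$$
The set $\mathcal W(\lambda)$ is closed, and the separation assumption gives $0<T^*(\lambda)<\infty$. In the notation of [1], $T^*=1/D^*$, and the minimizers are the vectors $q^*/D^*$, where $q^*$ is an optimal vector of sampling proportions.

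**Definition 1.** For $\epsilon\ge0$, a correct policy is *$\epsilon$-optimal* if
$$\limsup_{\alpha\to0}\frac{\mathbb E_\lambda[\tau]}{L}\le(1+\epsilon)T^*(\lambda)\quad\text{for every }\lambda\in\Theta.$$
A $0$-optimal policy is called *delay-optimal*.

Running a delay-optimal policy at level $\alpha^{1+\epsilon}$ gives an $\epsilon$-optimal policy with $\xi\ge1+\epsilon$. This is the baseline for what follows.

## III. Lower Bound

**Lemma 1.** Consider a correct policy and $\lambda\in\Theta$ with $\limsup_{\alpha\to0}\mathbb E_\lambda[\tau]/L\le t<\infty$. Every sequence of levels tending to zero has a subsequence along which, for some $w\in\mathcal W(\lambda)$ with $|w|\le t$,
$$\limsup\frac{|\log P_e(\theta)|}{L}\le D_w(\lambda\|\theta)\quad\text{for all }\theta\in\mathrm{Alt}(\lambda).$$

*Proof.* Choose a subsequence along which $\mathbb E_\lambda[N_u(\tau)]/L\to w_u$ for every $u$. Then $|w|\le t$.

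By [19, Lemma 1], for any event $F$ determined at time $\tau$, the sum $\sum_u\mathbb E_\lambda[N_u(\tau)]D_u(\lambda\|\theta)$ is at least the binary relative entropy of $\mathbb P_\lambda[F]$ with respect to $\mathbb P_\theta[F]$. Take $F=\{\hat m=g(\lambda)\}$. Since $\mathbb P_\lambda[F]\ge1-\alpha$ and $\mathbb P_\theta[F]\le P_e(\theta)$,
$$\sum_u\mathbb E_\lambda[N_u(\tau)]D_u(\lambda\|\theta)\ge(1-\alpha)|\log P_e(\theta)|-\log2.$$
Divide by $L$ and pass to the limit. Because $P_e(\theta)\le\alpha$, this also shows that $w\in\mathcal W(\lambda)$. ∎

Let $\mathcal W_\epsilon(\lambda)=\{w\in\mathcal W(\lambda):|w|\le(1+\epsilon)T^*(\lambda)\}$. Define the *reliability function*
$$R_\epsilon(\theta)=\inf_{\lambda\in\mathrm{Alt}(\theta)}\ \max_{w\in\mathcal W_\epsilon(\lambda)}D_w(\lambda\|\theta)\in[1,\infty).\tag{1}$$
By Lemma 1, every $\epsilon$-optimal policy satisfies
$$P_e(\theta)\ge\alpha^{R_\epsilon(\theta)+o(1)}\quad\text{as }\alpha\to0,\text{ for every }\theta\in\Theta.\tag{2}$$

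The reason is that a policy must stop quickly when the data resemble $\lambda$. Formula (1) measures how easily $\theta$ can produce such data within the permitted number of observations.

## IV. Overview of Results

The first theorem describes all attainable combinations of delay and error. It requires no regularity of the functions involved.

**Theorem 1 (Attainable delays and errors).** Let $T:\Theta\to(0,\infty)$ and $\gamma:\Theta\to[1,\infty)$. The following are equivalent.

(a) Some correct policy has $\limsup_{\alpha\to0}\mathbb E_\theta[\tau]/L\le T(\theta)$ and $\xi(\theta)\ge\gamma(\theta)$ for all $\theta\in\Theta$.

(b) For each $\lambda\in\Theta$ there is $w\ge0$ with $|w|\le T(\lambda)$ and $D_w(\lambda\|\theta)\ge\gamma(\theta)$ for all $\theta\in\mathrm{Alt}(\lambda)$.

(c) Some correct policy has the delays in (a) and satisfies $P_e(\theta)\le\alpha^{\gamma(\theta)}$ for all $\theta\in\Theta$ and all $\alpha\in(0,1)$.

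The case $\gamma\equiv1$ is the known first-order theory.

**Theorem 2 (Optimal exponent).** For each $\epsilon\ge0$ and $\theta\in\Theta$, the largest error exponent at $\theta$ among $\epsilon$-optimal policies is $R_\epsilon(\theta)$. If $q^*(\lambda)$ is unique for every $\lambda\in\Theta$, then
$$R_0(\theta)=\inf_{\lambda\in\mathrm{Alt}(\theta)}\frac{\sum_uq^*_u(\lambda)D_u(\lambda\|\theta)}{D^*(\lambda)},$$
and a single delay-optimal policy has $P_e(\theta)\le\alpha^{R_0(\theta)}$ for all $\theta$ and all $\alpha$.

Uniqueness of $q^*$ is assumed in [1]. It can be dropped if only the delay matters [6], but Section VI shows that it cannot be dropped from the last assertion.

### A. Best-$k$ arm identification

Here $K\ge3$, $1\le k<K$, and all controls share one family. For each $J\subset\{1,\dots,K\}$ of size $k$, there is a hypothesis
$$\{\theta\in\Omega:\min_{a\in J}\theta_a>\max_{b\notin J}\theta_b\}.$$
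We label the true parameter so that $\theta_1\ge\dots\ge\theta_K$.

**Theorem 3 (Dependence on the family).**

(a) Let $k\le K-2$ and $\theta_k>\theta_{k+1}>\theta_{k+2}$. Suppose that $\Psi$ is unbounded below and $D(t\|\theta_{k+2})\to\infty$ as $t\to-\infty$, as for Gaussian, exponential and fixed-shape gamma arms. Then $R_0(\theta)=1$.

(b) For Bernoulli arms with means $\mu_u$, we have $R_0(\theta)\ge1+\mu_k-\mu_{k+1}>1$ for every $\theta\in\Theta$.

In case (a), every delay-optimal policy has error probability $\alpha^{1+o(1)}$, however well separated the arms are. For Gaussian arms, however, a little extra delay buys much more than the baseline.

To state this, let $\theta$ have distinct coordinates, and define $\Delta_u$ and $T_u$ in two cases.

- If $u\le k\le K-2$, let $\Delta_u=\theta_u-\theta_{k+1}$. Let $T_u$ be the value of $T^*$ for finding the best $k$ among the arms other than $u$.
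- If $u>k\ge2$, let $\Delta_u=\theta_k-\theta_u$. Let $T_u$ be the value of $T^*$ for finding the best $k-1$ among the arms other than $u$.

Put $\kappa(\theta)=\min_u\Delta_u^2T_u/2$, where $u$ ranges over the arms covered by these cases.

**Theorem 4 (Cube-root law).** For Gaussian arms with distinct means, $R_0(\theta)=1$ and
$$R_\epsilon(\theta)=1+(3+o(1))\big(\kappa(\theta)\,\epsilon\big)^{1/3}\quad\text{as }\epsilon\to0.$$
There are $\epsilon$-optimal policies, not depending on $\theta$, whose exponents have this expansion at every such $\theta$.

Thus raising the exponent at a fixed instance from $1$ to $1+\eta$ costs a relative delay of order $\eta^3$, against $\eta$ for the baseline. When inferior arms are tied, a large gain is available at no first-order cost.

**Theorem 5 (Square-root law).** Consider Gaussian arms and $k=1$. Let $\theta\in\Theta$, and let $j$ be the number of arms that share the second largest mean.

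(a) The reliability function satisfies
$$\sqrt j\le R_0(\theta)\le\min\{1+\sqrt{j-1},\ \sqrt{K-1}\}.$$
In particular, its maximum is $\sqrt{K-1}$, attained when all inferior means are equal.

(b) The policy of [1] has $\xi(\theta)\le1$ at every $\theta\in\Theta$.

(c) For every $\epsilon>0$, some $\epsilon$-optimal policy has $\liminf_{\theta'\to\theta}\xi(\theta')\ge R_0(\theta)$ at every $\theta\in\Theta$.

For example, take ten arms with equal inferior means. The policy of [1] errs with probability at least $\alpha^{1+o(1)}$. A policy with the same first-order delay at every parameter errs with probability at most $\alpha^3$, and the exponent $3$ cannot be improved. By (c), an arbitrarily small extra delay extends nearly all of this gain to an open set of parameters.

### B. Anomaly detection

Again $K\ge3$ and all controls share one family. Hypothesis $j$ says that all coordinates other than $j$ are equal and that coordinate $j$ differs from them.

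Fix $b\ne c$ in $\Psi$. Let $\theta^{(j)}$ have $b$ in coordinate $j$ and $c$ elsewhere. Put
$$\rho=\frac{K-2}{K-1},\qquad \bar D=\sup\{D(a\|c):a\in\Psi,\ (a-c)(b-c)<0\}.$$

**Theorem 6 (Transition in the anomaly strength).**

(a) If $\rho D(b\|c)<\bar D$, then for every $\epsilon\ge0$ the largest value of $K^{-1}\sum_j\xi(\theta^{(j)})$ among $\epsilon$-optimal policies is $1+\epsilon$. In particular, $R_0(\theta^{(j)})=1$.

(b) For the Bernoulli and Poisson families, $\rho D(b\|c)>\bar D$ implies $R_0(\theta^{(j)})>1$.

For Gaussian streams $\bar D=\infty$, so the baseline is optimal on average over the position of the anomaly. For Poisson streams, let $r$ be the ratio of the anomalous rate to the common rate. Case (b) is then
$$r>1\quad\text{and}\quad\rho\,(r\log r-r+1)>1.$$
The critical ratio is about $3.59$ for $K=3$ and decreases to $e$ as $K\to\infty$.

## V. Proposed Policy

This policy proves the implication (b)⇒(c) of Theorem 1. We make no claim about its computational cost.

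For $x\in\mathbb R$, let
$$I_u(x,\theta)=\sup_{t\in\Psi_u}\{(t-\theta_u)x-A_u(t)+A_u(\theta_u)\}\ge0.$$
A *certificate* is a triple $(m,v,B)$. Here $m$ is a hypothesis, $v\ge0$ is a rational vector, and $B=\prod_uB_u$ is a compact box with rational endpoints. They must satisfy
$$\sum_uv_u\inf_{x\in B_u}I_u(x,\theta)\ge\gamma(\theta)\quad\text{for all }\theta\in\Theta\setminus\Theta_m.\tag{3}$$
There are countably many certificates, and we fix an enumeration of them.

### A. Control law

The policy runs in stages $s=1,2,\dots$, each using fresh observations. Let $n_s=s\lceil\sqrt L\rceil$.

1. *Exploration.* Use each control $n_s$ times. Let $\bar x$ be the vector of averages of the statistics $S_u$.
2. *Selection.* A certificate is eligible if it is among the first $n_s$, has $|v|\le n_s$, and its box contains all points within sup-distance $2n_s^{-1/4}$ of $\bar x$. Select the eligible certificate with least $|v|$, breaking ties by the enumeration. If there is none, begin the next stage.
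3. *Verification.* Use each control $u$ a further $n_s+\lceil(L+s)v_u\rceil$ times.

### B. Stopping time and decision

If the vector of averages from the verification step lies in $B$, stop and declare $m$. Otherwise begin the next stage.

## VI. Examples

**1) A gap on an open set at optimal delay.** Take one Gaussian control, $\Theta_1=(-1,0)$ and $\Theta_2=(0,d)$. For $\lambda\in\Theta_2$ we have $T^*(\lambda)=2/\lambda^2$. Hence
$$R_0(\theta)=(1+|\theta|/d)^2\quad\text{for }\theta\in\Theta_1.$$

The policy of [1] stops when the generalized log-likelihood ratio reaches a threshold $L+o(L)+O(\log n)$. Suppose the observations have mean $x=|\theta|+d$. The statistic in favor of $\Theta_2$ then grows at rate $(x^2-\theta^2)/2$. By the strong law, almost surely $\tau/L\to2/(x^2-\theta^2)$ and $\hat m=2$ for all small $\alpha$.

The log-likelihood ratio of $x$ to $\theta$ at time $\tau$, divided by $L$, therefore tends to $(x+|\theta|)^2/(x^2-\theta^2)$. A change of measure gives
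$$\xi(\theta)\le1+2|\theta|/d.$$
The ratio of $R_0(\theta)$ to this bound is unbounded as $d\to0$.

**2) No best policy without uniqueness.** Take two Gaussian controls, a number $h>1$, and
$$\Theta_1=\{(1,1),(1,h),(h,1)\},\qquad\Theta_2=\{(0,0)\}.$$
Then $\mathcal W_0(0,0)=\{w\ge0:w_1+w_2=2\}$, so $R_0(1,h)=R_0(h,1)=h^2$. By Lemma 1, however, every delay-optimal policy has
$$\xi(1,h)+\xi(h,1)\le1+h^2.$$
A policy that is best at one of these two points has exponent $1$ at the other.

## Appendix A

**Lemma 2.** Let $\gamma\ge1$ and $\lambda\in\Theta_m$. Suppose that $D_w(\lambda\|\theta)\ge\gamma(\theta)$ on $\mathrm{Alt}(\lambda)$. For every $\eta>0$ there is a certificate $(m,v,B)$ with $|v|\le|w|+\eta$ whose box contains $\mu=(\dot A_u(\lambda_u))_u$ in its interior.

*Proof.* The function $\theta_u\mapsto D_u(\lambda\|\theta)$ is nonnegative and convex, and it vanishes only at the interior point $\lambda_u$. Hence there is $C$ such that $|\lambda_u-\theta_u|\le C(1+D_u(\lambda\|\theta))$ for all $u$ and $\theta$.

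Let $\delta\in(0,1)$. Taking $t=\lambda_u$ in the definition of $I_u$ gives, for $|x-\mu_u|\le\delta/C$,
$$I_u(x,\theta)\ge D_u(\lambda\|\theta)+(\lambda_u-\theta_u)(x-\mu_u)\ge(1-\delta)D_u(\lambda\|\theta)-\delta.$$
Choose a rational box within this range and with $\mu$ in its interior. Since $\gamma\ge1$, for all $\theta\in\mathrm{Alt}(\lambda)$,
$$\sum_uw_u\inf_{x\in B_u}I_u(x,\theta)\ge(1-\delta-\delta|w|)\gamma(\theta).$$
Take $\delta$ small, and take a rational $v$ slightly above $w/(1-\delta-\delta|w|)$. ∎

*Proof of Theorem 1.* Lemma 1 gives (a)⇒(b), and (c)⇒(a) is immediate. Assume (b), and use the policy of Section V.

*Error.* By Chernoff's bound, an average of $N$ copies of $S_u$ lies in the closed interval $B_u$ with $\mathbb P_\theta$-probability at most $\exp\{-N\inf_{x\in B_u}I_u(x,\theta)\}$. The verification samples are independent across controls. By (3), a selected certificate with $m\ne g(\theta)$ is therefore accepted in stage $s$ with conditional probability at most $e^{-(L+s)\gamma(\theta)}$. Thus
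$$P_e(\theta)\le\alpha^{\gamma(\theta)}\sum_{s\ge1}e^{-s}\le\alpha^{\gamma(\theta)}.$$

*Termination.* Fix the true parameter $\lambda$ and $\eta>0$. Lemma 2 gives a certificate $(m,v^\circ,B^\circ)$ with $|v^\circ|\le T(\lambda)+\eta$ and $\mu$ in the interior of $B^\circ$.

The statistics have finite moment generating functions near zero. Hence there is $c>0$ such that a vector of averages, each based on at least $n_s$ observations, is farther than $n_s^{-1/4}$ from $\mu$ in sup-distance with probability at most
$$p_s=2Ke^{-c\sqrt{n_s}}.$$

Suppose $n_s$ exceeds a constant depending only on $\lambda$ and this certificate. If $\|\bar x-\mu\|_\infty\le n_s^{-1/4}$, the certificate is eligible. The selected certificate then has $|v|\le|v^\circ|$, and its box contains the $n_s^{-1/4}$-neighborhood of $\mu$. The stage therefore ends in a stop with probability at least $1-2p_s$. It follows that $\tau<\infty$ almost surely for every $\alpha$.

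*Delay.* For small $\alpha$, the preceding argument applies to all stages. Given that stage $s$ is reached, its expected length is at most
$$2Kn_s+K+(L+s)(|v^\circ|+n_sp_s)\le s\,(|v^\circ|+o(1))L,$$
where the $o(1)$ is uniform in $s$. Stage $s$ is reached with probability at most $(2p_1)^{s-1}$, and $\sum_ss(2p_1)^{s-1}\to1$. Hence $\limsup\mathbb E_\lambda[\tau]/L\le T(\lambda)+\eta$. The policy does not depend on $\eta$, so we may let $\eta\to0$. ∎

We use Theorem 1 in the following form. Given any choice of $w(\lambda)\in\mathcal W_\epsilon(\lambda)$ for each $\lambda\in\Theta$, there is an $\epsilon$-optimal policy with
$$P_e(\theta)\le\alpha^{\gamma(\theta)}\ \text{ for all }\theta,\alpha,\qquad\text{where }\ \gamma(\theta)=\inf_{\lambda\in\mathrm{Alt}(\theta)}D_{w(\lambda)}(\lambda\|\theta).\tag{4}$$
Indeed, $\gamma\ge1$, and condition (b) holds because $\lambda\in\mathrm{Alt}(\theta)$ if and only if $\theta\in\mathrm{Alt}(\lambda)$.

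*Proof of Theorem 2.* The converse is (2). To attain $R_\epsilon$ at a given $\theta$, apply (4) with $w(\lambda)$ a maximizer in (1) for $\lambda\in\mathrm{Alt}(\theta)$, and with any element of $\mathcal W_\epsilon(\lambda)$ elsewhere. Under uniqueness, $\mathcal W_0(\lambda)$ is the single point $q^*(\lambda)/D^*(\lambda)$. Then (4) gives $\gamma=R_0$ everywhere. ∎

## Appendix B

We begin with three facts about best-$k$ identification.

*Feasibility.* Let $J$ be the set of the $k$ best arms under $\lambda$. The closure of $\mathrm{Alt}(\lambda)$ in $\Omega$ is the union of the sets $\{\theta_a\le\theta_b\}$ over $a\in J$ and $b\notin J$. By convexity, $w\in\mathcal W(\lambda)$ if and only if
$$w_aD(\lambda_a\|z)+w_bD(\lambda_b\|z)\ge1\quad\text{for all }a\in J,\ b\notin J,\ z\in\Psi.\tag{5}$$
In particular, every $w_u$ is positive. For Gaussian arms, (5) reads
$$\frac1{w_a}+\frac1{w_b}\le\frac{(\lambda_a-\lambda_b)^2}{2}.\tag{6}$$

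*Balance.* Consider Gaussian arms with $J=\{a\}$. At a minimizer of $|w|$, all constraints (6) are tight, since each $w_b$ occurs in only one. Then $|w|$ is a strictly convex function of $w_a$, with derivative $1-\sum_{b\ne a}w_b^2/w_a^2$. The minimizer is therefore unique and satisfies the known balance equation [5], [22]
$$w_a^2=\sum_{b\ne a}w_b^2.\tag{7}$$
Consequently $w_b\le w_a$ and $w_b\le4/(\lambda_a-\lambda_b)^2$.

*Geometry.* For Gaussian arms and $w\in\mathcal W(\lambda)$, define
$$\sigma_u=w_u^{-1/2},\qquad y_u=\frac{\lambda_u-\theta_u}{\sqrt2\,\sigma_u},\qquad s_{ab}=\sqrt{\sigma_a^2+\sigma_b^2},\qquad p_{ab}=\frac{\sigma_a\mathbf e_a-\sigma_b\mathbf e_b}{s_{ab}},$$
where the $\mathbf e_u$ are the coordinate vectors. Then $D_w(\lambda\|\theta)=\|y\|^2$ and $\|p_{ab}\|=1$ in the Euclidean norm. By (6), for $a\in J$ and $b\notin J$,
$$\langle p_{ab},y\rangle=\frac{(\lambda_a-\lambda_b)+(\theta_b-\theta_a)}{\sqrt2\,s_{ab}}\ge1+\frac{\theta_b-\theta_a}{\sqrt2\,s_{ab}}.\tag{8}$$

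### Proof of Theorem 3

(a) Fix $u\le k$. Obtain $\lambda$ from $\theta$ by replacing $\theta_u$ with some $t<\theta_{k+2}$. Then $J=\{1,\dots,k+1\}\setminus\{u\}$, so $\lambda\in\mathrm{Alt}(\theta)$.

The constraints (5) that do not involve $u$ are those of the best-$k$ problem with arm $u$ deleted. Let $w'$ be a minimizer for that problem, with $|w'|=T_u$. Suppose that adjoining weight $x$ on arm $u$ to $w'$ gives a point of $\mathcal W(\lambda)$. Then every $w\in\mathcal W_\epsilon(\lambda)$ satisfies
$$T_u+w_u\le|w|\le(1+\epsilon)(T_u+x).$$
Since $\lambda$ and $\theta$ differ only in coordinate $u$,
$$R_\epsilon(\theta)\le\big[\epsilon T_u+(1+\epsilon)x\big]D(t\|\theta_u).\tag{9}$$

We may take $x=1/D(t\|\theta_{k+2})$. Indeed, if $z\ge\theta_{k+2}$, then $xD(t\|z)\ge1$. If $z\le\theta_{k+2}$ and $a\in J$, then (5) for the pair $(a,k+2)$ gives
$$w'_aD(\theta_a\|z)\ge w'_aD(\theta_a\|\theta_{k+2})\ge1.$$

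Thus $R_0(\theta)\le D(t\|\theta_u)/D(t\|\theta_{k+2})$. The numerator and denominator differ by an affine function of $\dot A(t)$. If $\dot A(t)$ stays bounded as $t\to-\infty$, the ratio tends to $1$. Otherwise $\dot A(t)\to-\infty$. For every fixed $t_0\in\Psi$,
$$D(t\|\theta_{k+2})\ge(t_0-\theta_{k+2})\dot A(t)-A(t_0)+A(\theta_{k+2}).$$
Since $t_0$ can be arbitrarily negative, $|\dot A(t)|=o(D(t\|\theta_{k+2}))$. The ratio again tends to $1$.

(b) Use means as parameters. Let $\lambda\in\mathrm{Alt}(\theta)$ and $w\in\mathcal W(\lambda)$. Choose $a\in J$ with $a>k$, and $b\notin J$ with $b\le k$. Put $\delta=\lambda_a-\lambda_b\in(0,1)$ and $\Delta=\mu_b-\mu_a\ge\mu_k-\mu_{k+1}$.

For $t=\delta/(\delta+\Delta)$, coordinates $a$ and $b$ of $(1-t)\lambda+t\mu$ coincide. By (5) and convexity of the Bernoulli divergence,
$$1\le D_w\big(\lambda\,\|\,(1-t)\lambda+t\mu\big)\le tD_w(\lambda\|\mu).$$
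Hence $D_w(\lambda\|\mu)\ge1+\Delta/\delta\ge1+\mu_k-\mu_{k+1}$. ∎

### Proof of Theorem 4

Changing all signs exchanges $k$ with $K-k$. It also exchanges the two cases in the definition of $\kappa$.

*Upper bound.* By this symmetry, it suffices to treat $u\le k\le K-2$. In (9), take $t=\theta_{k+1}-\delta$ with $\delta$ large. By (6), we may use $x=2/(\delta^2-2C)$, where $C=\max_a1/w'_a$. Therefore
$$R_\epsilon(\theta)\le\frac{(\delta+\Delta_u)^2}{2}\left[\epsilon T_u+\frac{2(1+\epsilon)}{\delta^2-2C}\right].$$
For $\epsilon=0$, letting $\delta\to\infty$ gives $R_0(\theta)=1$. For $\epsilon>0$, take $\delta=(2\Delta_u/(\epsilon T_u))^{1/3}$ and minimize over $u$. This gives
$$R_\epsilon(\theta)\le1+3(\kappa\epsilon)^{1/3}+O(\epsilon^{2/3}).\tag{10}$$

*The policy.* For each $\lambda$, choose $w^*(\lambda)\in\mathcal W_0(\lambda)$. Let $f(\lambda)$ be an arm whose mean is farthest from the average of the $K$ means. Apply (4) to
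$$w^\epsilon(\lambda)=w^*(\lambda)+\epsilon T^*(\lambda)\,\mathbf e_{f(\lambda)}.$$
Thus all extra observations go to the most outlying arm. The resulting policy is $\epsilon$-optimal and does not depend on $\theta$. Write $\gamma_\epsilon$ for the function in (4), so that $\gamma_\epsilon\le\xi\le R_\epsilon$.

*Lower bound.* Take any sequence $\epsilon\to0$, and choose $\lambda\in\mathrm{Alt}(\theta)$, depending on $\epsilon$, with
$$D_{w^\epsilon(\lambda)}(\lambda\|\theta)\le\gamma_\epsilon(\theta)+\epsilon.$$
It suffices to show that the left side is at least $1+(3-o(1))(\kappa\epsilon)^{1/3}$ along a subsequence. We first show that $\lambda$ must resemble the parameter used for the upper bound.

Pass to a subsequence on which $J$ is constant. Fix $a\in J$ with $a>k$, and $b\notin J$ with $b\le k$. Put $\delta=\lambda_a-\lambda_b>0$ and $\Delta=\theta_b-\theta_a>0$. Use the geometric notation with $w=w^*(\lambda)$. By (6), (8) and (10),
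$$1+\frac{\Delta}{\delta}\le\langle p_{ab},y\rangle\le\|y\|\le1+o(1).\tag{11}$$
Hence $\delta\to\infty$ and $\|y-p_{ab}\|\to0$. By (8), also $s_{ab}\to\infty$.

We may assume that $k\le K-2$ and $\sigma_a\le\sigma_b$. For $k=1$ this follows from (7). For $k=K-1$ it holds after changing signs. For other $k$ it holds along a subsequence, after changing signs if necessary.

Now let $a'\in J$ and $b'\notin J$, with $b'\ne b$. Then
$$\langle p_{a'b'},p_{ab}\rangle\le\sigma_a/s_{ab}\le1/\sqrt2.$$
Applying (8) to $(a',b')$ gives
$$1-\frac{|\theta_{a'}-\theta_{b'}|}{\sqrt2\,s_{a'b'}}\le\frac1{\sqrt2}+o(1),$$
so $s_{a'b'}$ is bounded. Since $k\le K-2$, every arm other than $b$ belongs to such a pair. Thus $\sigma_u=O(1)$ for all $u\ne b$.

It follows that $p_{ab}\to-\mathbf e_b$. Hence $y_u\to0$ and $\lambda_u\to\theta_u$ for all $u\ne b$, while $\lambda_b-\theta_b\sim-\delta$. Because the coordinates of $\theta$ are distinct, $J=\{1,\dots,k+1\}\setminus\{b\}$. Thus $a=k+1$ and $\Delta=\Delta_b$.

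Since $K\ge3$, eventually $f(\lambda)=b$. The constraints (6) not involving $b$ give $T^*(\lambda)\ge(1-o(1))T_b$. By (11) and the arithmetic–geometric mean inequality,
$$D_{w^\epsilon(\lambda)}(\lambda\|\theta)\ge1+\frac{\Delta_b}{\delta}+\frac{\Delta_b}{\delta}+(1-o(1))\frac{\epsilon T_b\delta^2}{2}\ge1+(3-o(1))\left(\frac{\epsilon\Delta_b^2T_b}{2}\right)^{1/3}.$$
Finally, $\Delta_b^2T_b/2\ge\kappa$. ∎

### Proof of Theorem 5

(a) *Lower bound.* Let $\lambda$ have best arm $a\ne1$, and let $w$ be its optimal allocation. There is a set $Q$ of $j$ arms $b\ne a$ with $\theta_b\ge\theta_a$. By (8), $\langle p_{ab},y\rangle\ge1$ for each $b\in Q$.

Put $x_b=w_b/w_a$ and $\nu_b=\sqrt{x_b/(1+x_b)}$. Then $\langle p_{ab},p_{ab'}\rangle=\nu_b\nu_{b'}$ for $b\ne b'$. By (7), the average of $x_b$ over $Q$ is at most $j^{-1/2}$. Concavity of $x/(1+x)$ gives $\sum_{b\in Q}\nu_b^2\le j/(1+\sqrt j)$. Hence
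$$\Big\|\sum_{b\in Q}p_{ab}\Big\|^2\le j+(j-1)\sum_{b\in Q}\nu_b^2\le j^{3/2}.$$
By the Cauchy–Schwarz inequality, $\|y\|^2\ge j^2/j^{3/2}=\sqrt j$.

*Upper bounds.* Consider $n+1$ arms, one at $t\sqrt n/(1+\sqrt n)$ and the others at $-t/(1+\sqrt n)$. By (6) and (7), the optimal weight of the first is $2(1+\sqrt n)/t^2$, and each other weight is smaller by a factor $\sqrt n$. The weighted divergence from this configuration to the zero vector is
$$\frac{n+\sqrt n}{1+\sqrt n}=\sqrt n.$$
Use this configuration as $\lambda$, with $n=K-1$ and arm $2$ on top. Letting $t\to\infty$ gives $R_0(\theta)\le\sqrt{K-1}$.

For the other bound, the case $j=1$ is Theorem 3(a). Let $j\ge2$, and translate so that the $j$ tied means are zero. Place those arms in the above configuration with $n=j-1$. Place arm $1$ at $-\delta$, and leave all other arms unchanged.

As $t\to0$, the weights outside the tied group stay bounded, while those inside diverge. By (7), the ratio of the top weight to each other weight in the group tends to $\sqrt{j-1}$. The group therefore contributes $\sqrt{j-1}+o(1)$ to $D_w(\lambda\|\theta)$. Also $w_1\to2/\delta^2$, so arm $1$ contributes $(1+\theta_1/\delta)^2+o(1)$. Now let $\delta\to\infty$.

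(b) We use the following properties of the policy of [1].

- Its control law does not depend on $\alpha$. Run without stopping, it satisfies $N_u(n)\ge\sqrt{n+K^2}-2K$, and $N_u(n)/n\to q_u^*(\lambda)$ almost surely under each $\lambda\in\Theta$. See [1, Lemma 2 and Proposition 3] and [5].
- Its threshold satisfies $\beta(n,\alpha)\sim L$ for each fixed $n$.
- With sample means $\hat\theta_u$, it stops and declares the empirically best arm $a$ once
$$\min_{u\ne a}\frac{(\hat\theta_a-\hat\theta_u)^2}{2(1/N_a+1/N_u)}\ge\beta(n,\alpha).\tag{12}$$

Fix an integer $\ell\ge2$. Give the arms other than $2$ fixed distinct means, and let $\lambda_2\to-\infty$. By (6) and (7), the optimal weight of arm $2$ tends to zero, while the others stay bounded away from zero. Hence some $\lambda$ has $q_u^*(\lambda)>\ell^2q_2^*(\lambda)$ for all $u\ne2$.

The laws under $\lambda$ and $\theta$ are equivalent over any finite horizon. Thus there are integers $n_0,r\ge1$ such that, with positive $\mathbb P_\theta$-probability,
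$$N_2(n_0)=r,\qquad N_u(n_0)\ge\ell^2r\quad\text{for all }u\ne2.\tag{13}$$
Let $n_1>n_0$ be a deterministic time by which arm $2$ must have been used $(\ell+1)r$ times.

Generate the observations after time $n_0$ from independent sequences, one for each arm. Consider the event that (13) holds, and that all observations up to $n_0$ and the first $n_1$ terms of each sequence other than that of arm $2$ lie in $[-C,C]$. For large $C$, this event has positive probability, not depending on $\alpha$. Independently, the first $\ell r$ terms for arm $2$ all exceed $H$ with probability $\exp\{-(1+o(1))\ell rH^2/2\}$ as $H\to\infty$.

Suppose both events occur and $H$ is large. When the last of these $\ell r$ terms is drawn, the left side of (12) is at least
$$\frac r2\left(\frac{\ell H}{\ell+1}-2C\right)^2\left(\frac1{\ell+1}+\frac1{\ell^2}\right)^{-1}.$$
Choose $H\to\infty$ so that this equals $\max_{n\le n_1}\beta(n,\alpha)$.

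For small $\alpha$, the policy cannot stop before the first large observation, because its statistic is bounded until then. From that observation through the last one, arm $2$ is empirically best. So the policy stops with the wrong decision, and
$$\xi(\theta)\le\frac{(\ell+1)^2}{\ell}\left(\frac1{\ell+1}+\frac1{\ell^2}\right).$$
Let $\ell\to\infty$.

(c) Apply (4) with $w(\lambda)=w^*(\lambda)+\epsilon T^*(\lambda)K^{-1}(1,\dots,1)$. Fix $\theta$. There is $r>0$ such that all $\theta'$ near $\theta$ have the same best arm and are at distance at least $r$ from $\mathrm{Alt}(\theta)$. Put $C=2KR_0(\theta)/(\epsilon r^2)$, and let $\lambda\in\mathrm{Alt}(\theta)$.

If $T^*(\lambda)\ge C$, the added uniform weights alone give $D_{w(\lambda)}(\lambda\|\theta')\ge R_0(\theta)$. If $T^*(\lambda)<C$, the triangle inequality gives
$$\sqrt{D_{w^*(\lambda)}(\lambda\|\theta')}\ge\sqrt{R_0(\theta)}-\sqrt{C/2}\,\|\theta'-\theta\|_\infty.$$
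Both bounds are uniform in $\lambda$, and the claim follows. ∎

## Appendix C

We first compute an optimal allocation for anomaly detection, in a form suited to (1). See also [10], [11].

**Lemma 3.** Let $c$ lie strictly between $a$ and $b$, with $D(a\|c)=\rho D(b\|c)=d$. Let $\lambda$ have $a$ in coordinate $i$ and $b$ elsewhere. Define $w$ by $w_i=x$ and $w_u=v$ for $u\ne i$, where $x,v>0$ solve
$$x\dot A(a)+(K-2)v\dot A(b)=\big(x+(K-2)v\big)\dot A(c),\qquad|w|=1/d.\tag{14}$$
Then $T^*(\lambda)=1/d$ and $w\in\mathcal W_0(\lambda)$. If $\tilde\theta$ has $\tilde b$ in a coordinate $j\ne i$ and $\tilde c$ elsewhere, then
$$D_w(\lambda\|\tilde\theta)=1+\big(x+(K-2)v\big)D(c\|\tilde c)+vD(b\|\tilde b).\tag{15}$$

*Proof.* For every $w'\ge0$,
$$\frac1{K-1}\sum_{j\ne i}D_{w'}(\lambda\|\theta^{(j)})=w'_iD(a\|c)+\rho D(b\|c)\sum_{u\ne i}w'_u=d|w'|.\tag{16}$$
Thus $T^*(\lambda)\ge1/d$. For $w'=w$, symmetry shows that each term $D_w(\lambda\|\theta^{(j)})$ equals $1$.

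The difference $D(t\|\tilde c)-D(t\|c)$ is affine in $\dot A(t)$ and equals $D(c\|\tilde c)$ at $t=c$. Hence (14) gives (15). By (15), $w\in\mathcal W(\lambda)$, so $w$ is optimal. ∎

### Proof of Theorem 6

(a) By continuity, there is $a$ on the side of $c$ opposite to $b$ with $D(a\|c)=\rho D(b\|c)$. Apply Lemma 1 at the parameter $\lambda$ of Lemma 3. By (16),
$$\frac1{K-1}\sum_{j\ne i}\xi(\theta^{(j)})\le d\,(1+\epsilon)T^*(\lambda)=1+\epsilon.$$
Averaging over $i$ gives the upper bound. It is attained by Theorem 1 with $\gamma\equiv1+\epsilon$. For $\epsilon=0$, each exponent is at least $1$, so all of them equal $1$. Theorem 2 then gives $R_0(\theta^{(j)})=1$.

(b) Use means as parameters. Any $\lambda\in\mathrm{Alt}(\theta^{(j)})$ has an anomalous mean $a'$ in a coordinate $i\ne j$ and a common mean $b'$. By the intermediate value theorem, some $c'$ strictly between them satisfies
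$$D(a'\|c')=\rho D(b'\|c')=d'.$$
Let $w,x,v$ be given by Lemma 3 for $(a',b',c')$. Since $x+(K-2)v\ge|w|/2$, equation (15) gives
$$D_w(\lambda\|\theta^{(j)})-1\ge\frac{D(c'\|c)}{2d'}+vD(b'\|b).\tag{17}$$
Suppose $R_0(\theta^{(j)})=1$. Then the right side tends to zero along some sequence of parameters $\lambda$.

The means $a'$ and $b'$ lie on opposite sides of $c'$. For Poisson streams, this gives $d'\le D(0\|c')=c'$. For Bernoulli streams, it gives $d'\le\min\{D(0\|c'),D(1\|c')\}\le\log2$. In both cases (17) gives $D(c'\|c)=o(1+c')$, which forces $c'\to c$.

It follows that $d'$, $a'$ and $b'$ are bounded. Along a subsequence, $a'\to a_\infty$ and $b'\to b_\infty$ in the closed range of means. The point $c$ lies between these limits, and
$$D(a_\infty\|c)=\rho D(b_\infty\|c).\tag{18}$$

We claim that $v$ stays bounded away from zero.

- If $b_\infty\ne c$, then $a_\infty\ne c$ by (18). Both $|w|=1/d'$ and $(K-2)v/x=|a'-c'|/|b'-c'|$ have positive finite limits, which gives the claim.
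- If $b_\infty=c$, then $a_\infty=c$. Feasibility of $w$, tested at the parameter with $b'$ in coordinate $j$ and $a'$ elsewhere, gives $(K-2)vD(b'\|a')\ge1$. Hence $v\to\infty$.

By (17), $D(b'\|b)\to0$, so $b_\infty=b$. Now (18) gives $\rho D(b\|c)\le\bar D$, contrary to the assumption. ∎
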